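# Minimax rates for $L_p$ depth classification with an adaptive choice of $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta and Ghosh proved that, for $l_p$-symmetric populations with $p\ge1$, the exponent $p$ can be estimated consistently and the resulting $L_p$ depth classifiers are Bayes risk consistent. We remove their regularity conditions, allow every $p>0$ and an arbitrary unknown affine transformation, and determine the optimal rates in both the sample size $n$ and the dimension $d$. The exponent is estimated with error of order $\sqrt{d/n}$, uniformly over all radial densities, and this is minimax when $n\ge d^2$. For unimodal populations with unknown exponents in a compact subset of $(1/2,\infty)$, the maximum depth classifier has regret of order $d/\sqrt n$. The generalized classifier has regret of order $d/\sqrt n+(L/n)^{1/3}$, where $L$ measures the spread of the radial density. Both rates are minimax, with no logarithmic gap.

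**Keywords :** Bayes risk, data depth, $l_p$-symmetry, minimax rate, minimum distance estimation, spatial sign.

## 1 Introduction

Data depth ranks the points of $\mathbb R^d$ from the center of a distribution outwards, and one can classify an observation by comparing its depths in the competing populations. Ghosh and Chaudhuri (2005) and Li, Cuesta-Albertos and Liu (2012) showed that such rules can attain the Bayes risk for elliptic populations. Paindaveine and Van Bever (2015) obtained consistency without symmetry by using depth-based neighbors. The benefit of a symmetry assumption must therefore be sought in the amount of data that a classifier needs.

Dutta and Ghosh (2011) considered densities $\psi(\|\Sigma^{-1/2}(x-\mu)\|_p)$ with unknown $\psi$ and $p\ge1$. Under conditions on the radial density and on the trimming of the likelihood, they proved consistency of an estimate of $p$ and of two classifiers built on it. Dutta and Ghosh (2016) replaced $\Sigma^{-1/2}$ by any nonsingular matrix $A$. There $p$ is chosen from a finite grid, and a $\sqrt n$-consistent estimate of $A$ is assumed. This is a substantial assumption, because a scatter matrix determines $A$ only up to a rotation, and the rotation matters when $p\ne2$. Neither paper gives rates for the exponent or the classifiers.

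The closest quantitative results that we know concern related models. Xu and Samworth (2021) treat log-concave densities whose contours are known up to a positive definite transformation. Their worst-case bound on the cost of estimating the contours is $d^{3/2}/\sqrt n$ in squared Hellinger distance, up to logarithms. Anderson, Goyal and Rademacher (2013) reduce the learning of a linear image of an $l_p$ ball, with $p$ known, to independent component analysis. For the latter problem, Auddy and Yuan (2023) obtain the optimal rate $\sqrt{d/n}$ for the mixing directions, given more than eight moments and excess kurtoses bounded away from zero. In our problem the coordinates are dependent, no moment need exist, and the rotation becomes unidentifiable as $p\to2$.

In this article we strengthen each of the three theorems of Dutta and Ghosh (2011) to a finite sample bound, and we prove matching lower bounds. The main new tool is a stability inequality. If two laws of the model nearly agree on a class of sets of Vapnik–Chervonenkis (VC) dimension $O(d)$, then their exponents nearly agree, with a constant that depends neither on $d$ nor on the radial densities. The same argument shows that, for unimodal densities with $p>1/2$, estimating the contours and their exponent costs only $d/\sqrt n$ in the $L_1$ distance, which dominates the squared Hellinger distance.

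Several ingredients come from earlier work. Minimum distance estimation over a VC class follows Yatracos (1985) and Devroye and Lugosi (2001). Passing to directions to eliminate the radial law is the idea of Tyler (1987). Recovering a rotation from fourth moments is standard in independent component analysis, and our use of it is close to that of Auddy and Yuan (2023).

## 2 Classification using $L_p$ depth

Let $d\ge2$ and $\theta=(p,A,\mu)$, where $p>0$, $A$ is nonsingular and $\mu\in\mathbb R^d$. We label each contour by the volume that it encloses:
$$v_\theta(x)=\frac{\{2\Gamma(1+1/p)\}^d}{\Gamma(1+d/p)\,|\det A|}\,\|A(x-\mu)\|_p^d .$$
Then $[1+v_\theta(x)^{1/d}]^{-1}$ is the $L_p$ depth of $x$, with the scale of $A$ fixed by volume. The map $v_\theta$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. Hence the densities that are $l_p$-symmetric after an affine transformation are exactly
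$$f=g\circ v_\theta, \tag{1}$$
where the *generator* $g$ is any probability density on $(0,\infty)$. It is the density of $v_\theta(X)$ when $X\sim f$. Unimodality of $f$ means that $g$ is nonincreasing.

Let $\mathcal C$ be the class of sets $\{x:\ell_0(x)^2>\ell_1(x)^2+\dots+\ell_{21}(x)^2\}$, where the $\ell_k$ are affine functions. It contains every set $\{\ell\ell'>0\}$ with $\ell,\ell'$ affine, and in particular every open half-space. Define
$$D(P,Q)=\sup_{B\in\mathcal C}\big|P(B)^{3/4}-Q(B)^{3/4}\big| .$$
This distance is affine invariant. The power $3/4$ gives extra weight to rare events, which lets $D$ control certain unbounded functions.

Fix an interval $\mathcal I$ of admissible exponents, either $[a,b]\subset(0,\infty)$ or $(0,\infty)$. Let $P_n$ be the empirical law of $X_1,\dots,X_n$. Among the laws $Q$ of the form (1) with exponent $q\in\mathcal I$, choose $\hat P$ to minimize, to within $1/n$,
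$$D(Q,P_n)+\sqrt{d/n}\,|\log q| . \tag{2}$$
Let $\hat\theta=(\hat p,\hat A,\hat\mu)$ be its parameter. A measurable choice exists, since the search can be restricted to a countable dense family.

Throughout, $C$ and $c$ denote positive constants that depend only on $a$ and $b$, unless a subscript shows further dependence.

**Theorem 1 :** *Let $X_1,\dots,X_n$ be i.i.d. with a density of the form (1), where $A$, $\mu$ and $g$ are arbitrary.*

*(a) If $p\in\mathcal I=[a,b]$, then $E|\hat p-p|\le C\sqrt{d/n}$ for all $n$ and $d$.*

*(b) If $\mathcal I=(0,\infty)$, then $\hat p-p=O_P(\sqrt{d/n})$ for every $p>0$, uniformly in $n,d,A,\mu$ and $g$.*

*(c) If $a\le2<b$ and $n\ge d^2$, every estimator $\tilde p$ has $E|\tilde p-p|\ge c\sqrt{d/n}$ for some density (1) with $p\in[a,b]$. This holds even if $\mu=0$, $A$ is orthogonal, and $g$ is a suitable known nonincreasing generator.*

No moment, smoothness, support or unimodality condition is used in (a) and (b). The exponent is estimated consistently as soon as $n/d\to\infty$, although $A$ has $d^2$ entries. Part (c) shows that the unknown rotation alone forces the factor $\sqrt d$. The estimate is also robust. If the sampling law is within total variation $\varepsilon$ of (1), the proof of (a) applies with an extra term $C\varepsilon^{3/4}$.

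### 2.1 Maximum $L_p$ depth classifier

Consider $J$ populations with densities $f_j=g_j\circ v_{\theta_j}$, exponents $p_j$, known priors $\pi_j$, and independent training samples of sizes $n_j$. Put $n=\min_jn_j$. The *regret* $\mathrm{Reg}(\mathsf d)$ of a classifier is its expected misclassification rate minus the Bayes risk. Write
$$\gamma=1\ \text{ if } a>1/2,\qquad \gamma=\sqrt d\ \text{ if } a\le1/2 .$$
In particular, $\gamma=1$ for the exponents $p\ge1$ treated by Dutta and Ghosh.

Compute $\hat\theta_j$ from the $j$-th sample by (2). The maximum depth classifier is $\mathsf d_1(x)=\arg\min_jv_{\hat\theta_j}(x)$.

**Theorem 2 :** *Suppose that the priors are equal, all $p_j$ lie in $\mathcal I=[a,b]$, and the populations share an unknown nonincreasing generator. Then*
$$\mathrm{Reg}(\mathsf d_1)\le C\gamma\,d/\sqrt n .$$
*If $2\in[a,b]$, $J=2$ and $n_1=n_2=n$, every classifier has regret at least $c\min(1,d/\sqrt n)$ for some such pair of populations.*

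Here the populations may differ in their matrices and exponents as well as their locations. The location model of Dutta and Ghosh (2011) is a special case of the upper bound, while the lower bound refers to the larger model.

### 2.2 Generalized $L_p$ depth classifier

When the generators or priors differ, we also estimate $g_j$, using a penalized minimum distance histogram. Let $\mathcal H_k$ be the set of densities on $(0,\infty)$ that are constant on each of at most $k$ bounded intervals and zero elsewhere. For a signed measure, let $\|\cdot\|_{(i)}$ be the supremum of its absolute value over unions of at most $i$ intervals. Given the empirical law $G_m$ of $m$ positive numbers, put
$$\Delta(h)=\sup_{i\ge1}\big(\|h-G_m\|_{(i)}-c_*\sqrt{i/m}\big)_+ ,$$
where $c_*$ is the numerical constant specified in the proof of Lemma 8. Choose $\hat k$ and $\hat g\in\mathcal H_{\hat k}$ to minimize $\Delta(h)+2c_*\sqrt{k/m}$, to within $1/m$, over $k\ge1$ and $h\in\mathcal H_k$.

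Split the $j$-th sample into halves. Compute $\hat\theta_j$ from the first half, and $\hat g_j$ from the values of $v_{\hat\theta_j}$ on the second. Set
$$\hat f_j=\hat g_j\circ v_{\hat\theta_j},\qquad \mathsf d_2(x)=\arg\max_j\pi_j\hat f_j(x).$$

Let $\bar g(t)$ be the total variation of $g$ on $[t,\infty)$, and define
$$L(g)=\Big(\int_0^\infty\sqrt{\bar g(t)/t}\;dt\Big)^2 .$$
For nonincreasing $g$ we have $\bar g=g$, and $\log L(g)$ is the Rényi entropy of order $1/2$ of $\log v_\theta(X)$. It is finite, for example, for uniform, power exponential and Cauchy populations.

**Theorem 3 :** *(a) Let $\mathcal I=(0,\infty)$. For any fixed populations of the form (1), with any exponents $p_j>0$ and any generators, $\mathrm{Reg}(\mathsf d_2)\to0$ as $n\to\infty$.*

*(b) Let all $p_j$ lie in $\mathcal I=[a,b]$, and let all $g_j$ be nonincreasing with $L(g_j)\le L$. Then for all $n\ge2$,*
$$\mathrm{Reg}(\mathsf d_2)\le\max_jE\|\hat f_j-f_j\|_{L_1}\le C\Big\{\frac{\gamma d}{\sqrt n}+\Big(\frac Ln\Big)^{1/3}\Big\}.$$
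*If monotonicity is replaced by bounded variation, the regret is still $O(n^{-1/3})$ for fixed populations.*

*(c) Let $2\in[a,b]$, $L\ge9$, $J=2$, $\pi_1=\pi_2$ and $n_1=n_2=n$. Every classifier has regret at least $c\min\{1,\,d/\sqrt n+(L/n)^{1/3}\}$ for some pair of unimodal populations as in (b).*

The lower bound uses only elliptic populations. So, for $a>1/2$, not knowing the exponents and the rotations costs only a constant factor in the minimax regret.

## 3 Concluding remarks

These results concern statistical accuracy. We have no efficient algorithm for minimizing (2), and we report no numerical study. We have not shown that Theorem 1(a) is sharp when $n<d^2$, or that the factor $\gamma$ is needed when $a\le1/2$.

## Appendix

We write $|x|$ for the Euclidean norm, $\|M\|_F$ and $\|M\|_{op}$ for the Frobenius and operator norms, and $\Theta(x)=\sqrt d\,x/|x|$. Exponents lie in $[a,b]$, which we may enlarge to contain 2 without changing $\gamma$.

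Let $Z$ have density $\varphi_p\propto\exp(-\|z\|_p^p)$. Put $S=d^{-1/p}\|Z\|_p$, $U=Z/S$ and $\zeta_p(z)=p\,\mathrm{sgn}(z)|z|^{p-1}$. By polar integration, a vector with density (1) can be written as $\mu+RA^{-1}U$, with $R>0$ independent of $U$. In particular, $S$ and $U$ are independent. The laws of $Z$ and $U$ are invariant under signed permutations. The corresponding vectors for the exponent $q$ are $Z'$ and $U'$.

We shall use the following bounds. If the $\xi_i$ are i.i.d. and symmetric, $\chi$ is odd, and $W=\sum_{i\ne j}M_{ij}\chi(\xi_i)\xi_j$, then
$$EW^2\le2\|M\|_F^2\,E\chi(\xi_1)^2\,E\xi_1^2,\qquad E|W|\le\sqrt d\,\|M\|_F\,E|\chi(\xi_1)|\,(E\xi_1^2)^{1/2}. \tag{3}$$
The first holds because terms with different pairs $\{i,j\}$ are orthogonal. The second follows by treating each row of $M$ separately.

**Lemma 1 :** For every law $P$ on $\mathbb R^d$, $E\,D(P,P_n)\le C\sqrt{d/n}$, with an absolute constant.

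**Proof of Lemma 1 :** A class of VC dimension at most $V$, whose members have probability at most $s\le1$, satisfies
$$E\sup_B|P_n(B)-P(B)|\le C\big\{\epsilon\sqrt{s\log(e/s)}+\epsilon^2\log(e/s)\big\},\qquad\epsilon=\sqrt{V/n}. \tag{4}$$
This is Proposition 2.1 of Giné and Guillou (2001), combined with the usual covering bound for VC classes. Membership in a set of $\mathcal C$ is one polynomial inequality of bounded degree in $22(d+1)$ parameters. Hence we can take $V\le Cd$ (Goldberg and Jerrum, 1995).

We may assume $\epsilon\le1$. Put $s_0=\epsilon^{4/3}$. For the sets with $P(B)\le s_0$, the right side of (4) is at most $Cs_0$. Since $|x^{3/4}-y^{3/4}|\le|x-y|^{3/4}$, these sets contribute at most $C\epsilon$ by Jensen's inequality.

For the sets with $s/2<P(B)\le s$, use $|x^{3/4}-y^{3/4}|\le y^{-1/4}|x-y|$. Summing (4) with weights $s^{-1/4}$ over dyadic $s\in[s_0,1]$ gives at most $C\epsilon+C\epsilon^{5/3}\log(e/\epsilon)\le C\epsilon$. □

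**Lemma 2 :** Let $F(x)=\{\ell(x)^2/(|x|^2+\eta^2)\}^r$, with $\ell$ affine, $\eta\ge0$ and $r\in\{1,2\}$. For absolutely continuous laws $P$ and $Q$,
$$|E_PF-E_QF|\le C\,D(P,Q)\,\big(\|F\|_{L_5(P)}+\|F\|_{L_5(Q)}\big).$$

**Proof of Lemma 2 :** Let $G_1,\dots,G_{21}$ be independent standard normal vectors in $\mathbb R^{d+1}$, and put
$$F_G(x)=\Big\{\ell(x)^2\Big/\sum_k\langle G_k,(x,\eta)\rangle^2\Big\}^r .$$
Up to null sets, $\{F_G>t\}\in\mathcal C$. For $B\in\mathcal C$, the mean value theorem gives
$$|P(B)-Q(B)|\le\tfrac43D(P,Q)\max\{P(B),Q(B)\}^{1/4}.$$
By Markov's inequality, $\int_0^\infty P(F_G>t)^{1/4}dt\le5\|F_G\|_{L_5(P)}$, and likewise for $Q$. Integrating over $t$ proves the assertion for $F_G$.

For each fixed $x$, $F_G(x)$ is distributed as $F(x)(\chi^2_{21})^{-r}$, and $E(\chi_{21}^2)^{-10}<\infty$. Averaging over $G$, with Fubini's theorem and Jensen's inequality, proves the assertion for $F$. □

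**Lemma 3 :** Let $|u|=1$. For each $k>0$, the $k$-th absolute moments of $\langle u,U\rangle$, $|U|/\sqrt d$, $\sqrt d/|U|$ and $\langle u,\Theta(U)\rangle$ are at most $C_k$. Moreover,
$$c\min(1,t)\le\Pr(|\langle u,U\rangle|\le t)\le Ct\qquad(t>0). \tag{5}$$

**Proof of Lemma 3 :** The variable $dS^p$ is gamma with shape $d/p$, so $ES^k=d^{-k/p}\Gamma((d+k)/p)/\Gamma(d/p)$. For fixed $k>-2$, this is bounded above and away from zero, uniformly in $d$ and $p$. By the Marcinkiewicz–Zygmund inequality,
$$E|\langle u,U\rangle|^k=E|\langle u,Z\rangle|^k/ES^k\le C_k .$$
This also bounds the moments of $|U|^2/d$.

Next, $d^{-1}\sum|U_j|^p=1$. If $p\le2$, this implies $d/|U|^2\le1$. If $p>2$, the Cauchy–Schwarz inequality gives $d/|U|^2\le d^{-1}\sum|U_j|^{2p-2}$. The remaining moment bounds follow.

A linear combination, with unit coefficient vector, of independent variables with densities at most $M$ has density at most $\sqrt2M$ (Rudelson and Vershynin, 2015, Theorem 1.2). Let $F(t)$ be the probability in (5), and choose $C_1$ with $\Pr(S\le C_1)\ge1/2$. Then $F(t)/2\le\Pr(|\langle u,Z\rangle|\le C_1t)\le Ct$.

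The variable $\langle u,Z\rangle$ is symmetric and unimodal, being a sum of independent variables with these properties, and it has bounded variance. Hence for $t,\lambda\in(0,1]$,
$$c\lambda t\le\Pr(|\langle u,Z\rangle|\le\lambda t)=EF(\lambda t/S)\le F(t)+C\lambda t\,E[S^{-1};S<\lambda]\le F(t)+C\lambda^{3/2}t .$$
The last step uses $ES^{-3/2}\le C$. A small fixed $\lambda$ gives the lower bound in (5). □

**Lemma 4 :** For $|u|=1$, put $H(u)=\|u\|_4^4-3/(d+2)$. Then
$$E\langle u,\Theta(U)\rangle^2=1,\qquad E\langle u,\Theta(U)\rangle^4=\frac{3d}{d+2}+\beta(p)H(u),$$
where $\beta(2)=0$ and $\beta(p)-\beta(q)\ge c(q-p)$ for $p<q$.

**Proof of Lemma 4 :** The identities follow from the symmetries of $U$ and from $|\Theta|^2=d$, with
$$\beta(p)=\frac{(d+2)m(p)-3d}{d-1},\qquad m(p)=d\,E\frac{\|Z\|_4^4}{|Z|^4}.$$
Rotation invariance gives $\beta(2)=0$. It remains to show that $m(p)-m(q)\ge c(q-p)$.

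The density of $\log|Z_1|$ is $\psi_p(y)=\exp(y-e^{py})/\Gamma(1+1/p)$. Let $\Psi_p$ be its distribution function. Couple all exponents by setting $y_j=\Psi_p^{-1}(\xi_j)$, with independent uniform $\xi_j$. Then $\partial_py_j=\omega_p(y_j)$, where $\omega_p=-\partial_p\Psi_p/\psi_p$ is jointly continuous in $(p,y)$.

We claim that $\omega_p$ is strictly decreasing. For real $s$, the function $\psi_p\cdot(s-\omega_p)=s\psi_p+\partial_p\Psi_p$ tends to zero at $\pm\infty$. Its derivative in $y$ has the form
$$\psi_p(y)\{\text{constant}-(y+sp)e^{py}\}.$$
This has at most two zeros and is negative near $+\infty$. By Rolle's theorem, $\omega_p$ takes the value $s$ at most once. Also, $\omega_p<s$ near $+\infty$. Since $s$ is arbitrary, the claim follows.

With $x_j=e^{2y_j}$, differentiation gives
$$-\partial_p\frac{\sum x_j^2}{(\sum x_j)^2}=\frac4{(\sum x_j)^3}\sum_{i<j}x_ix_j(x_j-x_i)\{\omega_p(y_i)-\omega_p(y_j)\}.$$
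Every term is nonnegative. The event that $y_i\in[-1,0]$, $y_j\in[1,2]$ and $\sum_{k\ne i,j}x_k\le Cd$ has probability at least $c$. By compactness, $\omega_p(0)-\omega_p(1)\ge c$. So each pair contributes at least $cd^{-3}$ to the expectation. Multiplying by $d\binom d2$ and integrating in $p$ completes the proof. □

An affine map, which leaves $D$ unchanged, brings any two laws $P,Q$ of the form (1) to the laws of
$$X=RU,\qquad X'=\nu+R'TOU' . \tag{6}$$
Here $O$ is orthogonal, and $T$ is symmetric positive definite with largest eigenvalue 1. The map can be taken to preserve volume. The next lemma is the stability inequality.

**Lemma 5 :** In (6), suppose that $D=D(P,Q)\le1/12$. Then
$$E\min(1,|\nu|/R)\le CD,\qquad\|\log T\|_{op}\le CD,\qquad|p-q|\le CD,$$
and there is a signed permutation matrix $\Pi$ with $|q-2|\,\|O\Pi-I\|_F\le C\sqrt d\,D$.

**Proof of Lemma 5 :** Put $\eta=|\nu|$, and let $s$ be the smallest eigenvalue of $T$. Note that $|P(B)-Q(B)|\le2D$ for $B\in\mathcal C$.

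*Step 1: the centers.* For $u\ne0$, we have $P(\langle u,x\rangle>0)=Q(\langle u,x-\nu\rangle>0)=1/2$. So the slab between these two hyperplanes has mass at most $2D$ under each law. If $\eta>0$, take $u=\nu/\eta$ and condition on $R$ or $R'$. The lower bound in (5), with $|Tu|\le1$, gives
$$E\min(1,\eta/R)+E\min(1,\eta/R')\le CD. \tag{7}$$
Moving the apex of a double wedge from $\nu$ to $0$ changes it only within two such slabs. Hence, for all nonzero $u,v$,
$$\big|\Pr(\langle u,U\rangle\langle v,U\rangle>0)-\Pr(\langle u,TOU'\rangle\langle v,TOU'\rangle>0)\big|\le6D. \tag{8}$$

Let $u_1,u_d$ be orthonormal eigenvectors of $T$ for the eigenvalues $1$ and $s$. Consider the double wedge $\{|\langle u_d,x\rangle|<\sqrt s\,|\langle u_1,x\rangle|\}$. By (5) and Markov's inequality, it has probability at most $Cs^{1/4}$ for $U$, and at least $1-Cs^{1/4}$ for $TOU'$. Since $6D\le1/2$, (8) gives $s\ge c$.

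*Step 2: moments of the directions.* Fix a unit vector $u$, and put
$$N(x)=(|x|^2+d\eta^2)^{1/2},\qquad\vartheta(x)=\sqrt d\,\langle u,x\rangle/N(x),\qquad\vartheta_0(y)=\langle u,\Theta(y)\rangle .$$
If $|x-y|\le\eta$, then $|N(x)-|y||\le2\sqrt d\,\eta\le2N(x)$, so $|y|\le3N(x)$. Therefore
$$|\vartheta(x)-\vartheta_0(y)|\le(1+2|\vartheta_0(y)|)\frac{\sqrt d\,\eta}{N(x)}\le6(1+|\vartheta_0(y)|)\min\Big(1,\frac{\sqrt d\,\eta}{|y|}\Big).$$
Take $(x,y)=(X,X)$. By Lemma 3, the right side is at most $\min(1,\eta/R)$ times a function of $U$ with bounded moments of every order. Since $s\ge c$, the same holds for $(x,y)=(X',X'-\nu)$, with $R'$ and $U'$.

So for $r=1,2$, the function $\vartheta^{2r}$ has bounded $L_5$ norm under both laws. By independence and (7), its two means are within $CD$ of $E\vartheta_0(U)^{2r}$ and $E\vartheta_0(TOU')^{2r}$, respectively. Lemma 2 now gives
$$\big|E\langle u,\Theta(U)\rangle^{2r}-E\langle u,\Theta(TOU')\rangle^{2r}\big|\le CD,\qquad r=1,2. \tag{9}$$

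*Step 3: the matrix $T$.* Put $Y=O\Theta(U')$ and $\Lambda=|TY|^2/d\in[s^2,1]$, so that $\Theta(TOU')=TY/\sqrt\Lambda$. Write $Y_i=\langle u_i,Y\rangle$ for $i=1,d$, and recall that $EY_i^2=1$. Applying (9) with $r=1$ to $u_1$ and $u_d$, we get
$$CD\ge E\Big[Y_1^2\,\frac{1-\Lambda}\Lambda+Y_d^2\,\frac{\Lambda-s^2}\Lambda\Big]\ge(1-s^2)\,E\min(Y_1^2,Y_d^2).$$
By Lemma 3, each $|Y_i|$ exceeds some $c$ with probability at least $3/4$. Hence $1-s\le CD$, and so $\|\log T\|_{op}\le CD$.

It follows that $\langle u,TY/\sqrt\Lambda-Y\rangle$ has $L_4$ norm at most $CD$. Combining (9) for $r=2$ with Lemma 4 yields
$$\sup_{|u|=1}\big|\beta(p)H(u)-\beta(q)H(O^\top u)\big|\le CD. \tag{10}$$

*Step 4: the exponent.* We show that
$$|\beta(p)-\beta(q)|\le CD, \tag{11}$$
which implies $|p-q|\le CD$ by Lemma 4. On the unit sphere,
$$\max H=H(e_1)=\frac{d-1}{d+2}\ge\frac14,\qquad\min H=-\frac2d\max H .$$
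If $\beta(p)\beta(q)\ge0$, (11) follows by comparing the supremum norms of the two terms in (10). If the signs are opposite and $d\ge3$, assume by symmetry that $|\beta(p)|\ge|\beta(q)|$. At $u=e_1$, the expression in (10) is at least $|\beta(p)|/12$, and (11) follows again.

There remains the case $d=2$ with $p$ and $q$ on opposite sides of 2. Here $\beta$ is smooth, so it suffices to prove $|p-q|\le CD$. By the symmetry of $U'$, we may take $O$ to be the rotation by an angle $\alpha$. Put $b_k(p)=E\cos(k\arg U)$, which vanishes for odd $k$. Inequality (8) controls all arcs of directions modulo $\pi$, and $T$ moves each direction by at most $CD$. Integration by parts therefore gives
$$|b_k(p)-e^{ik\alpha}b_k(q)|\le C_kD\qquad\text{for all }k. \tag{12}$$

The density of $\arg U$ is proportional to $(|\cos t|^p+|\sin t|^p)^{-2/p}$. Up to an additive constant, its logarithmic derivative in $p$ at $p=2$ is
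$$-\cos^2t\log|\cos t|-\sin^2t\log|\sin t|=\text{constant}-\sum_{j=2,4,\dots}\frac{\cos2jt}{j(j^2-1)} .$$
Thus $b_4(2)=b_8(2)=0$, $b_4'(2)=-1/12$ and $b_8'(2)=-1/120$.

Suppose first that $p$ and $q$ lie in a sufficiently small fixed neighborhood of 2. For $k=4,8$, the numbers $b_k(p)$ and $b_k(q)$ then have opposite signs, with sizes at least $c|p-2|$ and $c|q-2|$. At least one of $\cos4\alpha$ and $\cos8\alpha$ is at least $-1/2$. For that $k$, the square of the left side of (12) is at least $\{b_k(p)^2+b_k(q)^2\}/2$. Hence $|p-q|\le CD$.

Otherwise we claim that $D\ge c$, which suffices. If not, compactness and (12) give limiting exponents $p\ne q$, say with $p\le2\le q$, whose laws of direction agree up to a rotation. Then $\|\cdot\|_p$ and $\|\cdot\|_q$ agree up to a rotation and a factor. If $p<2$, only the second is $C^2$ away from the origin. If $p=2$, only the first is rotation invariant. Both cases are impossible, and (11) is proved.

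*Step 5: the rotation.* Put $F(u)=\|u\|_4^4-\|O^\top u\|_4^4$ and $\delta=\sup_{|u|=1}|F(u)|$. By (10), (11) and Lemma 4, $|q-2|\delta\le CD$. If $\delta\ge1/2$, take $\Pi=I$.

Suppose $\delta<1/2$, and let $o$ be a column of $O$. Then $\max_io_i^2\ge\|o\|_4^4\ge1-\delta>1/2$. Also $|\nabla F|\le C\delta$ on the sphere, as one sees by restricting the quartic $F$ to planes through the origin. Since $\nabla F(o)=4(o_i^3-o_i)_i$,
$$\sum_io_i^2(1-o_i^2)^2\le C\delta^2 .$$
So the squares of all entries but the largest sum to at most $C\delta^2$, and $o$ is within $C\delta$ of a signed coordinate vector. Different columns give different coordinates, because the rows of $O$ have unit length. Thus $\|O\Pi-I\|_F\le C\sqrt d\,\delta$ for some $\Pi$. □

**Proof of Theorem 1 :** By (2), the triangle inequality and Lemma 1,
$$E\,D(\hat P,P)+\sqrt{d/n}\;E|\log\hat p|\le(C+|\log p|)\sqrt{d/n}, \tag{13}$$
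with an absolute constant. The bound $|p-q|\le CD$ of Lemma 5 is trivial when $D>1/12$, so (a) follows.

For (b), (13) and Markov's inequality show that $|\log\hat p|\le M$ and $D(\hat P,P)\le M\sqrt{d/n}$, outside an event of probability at most $(C+|\log p|)/M$. Apply Lemma 5 with $[a,b]=[e^{-M},e^M]$ and $M$ large.

For (c), put $\delta=c_0\sqrt{d/n}$ and $p=2+\delta$, where $c_0\le\min(1,b-2)$ is small. Then $d\delta^2\le1$. Let $w$ be the density of $Z/|Z|$ with respect to the uniform law $\sigma$ on the sphere. For a skew-symmetric matrix $K$, write $\partial_Kw(x)=\langle\nabla w(x),Kx\rangle$. We first show that, in $L_2(\sigma)$,
$$\|w-1\|^2\le Cd\delta^2,\qquad\|\partial_Kw\|^2\le C\delta^2\|K\|_F^2. \tag{14}$$

Write $\varphi_p/\varphi_2=\Lambda(x)=\prod_i\lambda(x_i)$, with $\lambda$ the ratio of the marginal densities. Then $\lambda\le C$ and $|\lambda(z)-1|\le C|\log\lambda(z)|\le C\delta(1+z^4)$. So under $\varphi_2$,
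$$E\Lambda^2\le(1+C\delta^2)^d\le1+Cd\delta^2 .$$
Moreover, $\partial_K\Lambda=\Lambda\sum_{i\ne j}K_{ij}\chi(x_i)x_j$, where $\chi(z)=2z-\zeta_p(z)$ satisfies $|\chi(z)|\le C\delta(1+z^4)$. Apply (3) under the product density proportional to $\Lambda^2\varphi_2$, whose marginal is at most $C$ times that of $\varphi_2$. This gives $E(\partial_K\Lambda)^2\le C\delta^2\|K\|_F^2$. Since $w$ and $\partial_Kw$ are the conditional means of $\Lambda$ and $\partial_K\Lambda$ given the direction, (14) follows.

Let $O$ be Haar distributed on $SO(d)$, and put $\kappa(O)=\int w(x)w(Ox)\,d\sigma-1$. Then $E\kappa=0$. The $\chi^2$ divergence of the mixture $E_O(w\circ O)^{\otimes n}$ from $\sigma^{\otimes n}$ is
$$E(1+\kappa)^n-1\le Ee^{n\kappa}-1 .$$
We show that this is small when $c_0$ is small. For $d=2$, it is enough to note that $n\kappa\le n\|w-1\|^2\le Cc_0^2$.

Let $d\ge3$, and give $SO(d)$ the Riemannian metric induced by $\|\cdot\|_F$. The derivative of $\kappa$ along $e^{tK}O$ is $\int w\cdot(\partial_Kw)\circ O\,d\sigma$. By a change of variable, the derivative of this quantity along $Oe^{tK'}$ has absolute value at most $\|\partial_{K'}w\|\,\|\partial_Kw\|$. By (14), $|\nabla\kappa|$ is therefore $C\delta^2$-Lipschitz.

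Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. For functions $f,h$ with harmonic components $f_k,h_k$, Schur's orthogonality relations give
$$E\langle f,h\circ O\rangle^2=\sum_k\|f_k\|^2\|h_k\|^2/N_k .$$
By invariance under signed permutations, $w-1$ has no component of degree below 4. Also $N_k\ge N_4\ge cd^4$ for $k\ge4$, and $\int\partial_Kw\,d\sigma=0$. Summing over an orthonormal basis of skew-symmetric matrices, we obtain
$$E|\nabla\kappa|^2\le Cd^{-4}\cdot d\delta^2\cdot d^2\delta^2=C\delta^4/d .$$

The group $SO(d)$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(F^2)\le2\varrho E|\nabla F|^2$ with $\varrho=C/d$ (Meckes, 2019, Chapter 5). Under this inequality, if $EF=0$ and $|\nabla F|$ is 1-Lipschitz, then
$$Ee^{F/(2\varrho)}\le\exp\{E|\nabla F|^2/(2\varrho)\}$$
(Bobkov, Chistyakov and Götze, 2017, Proposition 2.1). For small $c_0$ this applies to $F=2\varrho n\kappa$, and gives
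$$Ee^{n\kappa}\le\exp(Cn^2\delta^4/d^2)=\exp(Cc_0^4).$$
We can therefore fix $c_0$ so that the two laws of the $n$ directions are within total variation $1/4$.

It remains to make the radii uninformative. Take $g(t)=\min(1,1/t)/(M+1)$ on $(0,e^M)$. Let $P_0$ and $P_O$ have this generator and the parameters $\theta_0=(2,I,0)$ and $(p,O,0)$. The pair $(v_{\theta_0}(X),X/|X|)$ determines $X$. With respect to $dt\,d\sigma(x)$, its density is $g(t)$ under $P_0$ and $g(t/w(Ox))$ under $P_O$.

The latter equals $g(t)w(Ox)$ whenever $t$ and $t/w(Ox)$ both lie in $(1,e^M)$. Since $w$ is bounded above and away from zero, the $L_1$ distance between these two functions tends to zero as $M\to\infty$, uniformly in $O$. So for large $M$, the laws $P_0^{\otimes n}$ and $E_OP_O^{\otimes n}$ are within total variation $1/2$. The risks of any estimator under these two laws then sum to at least $\delta/2$, which proves (c). □

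**Lemma 6 :** Let $P$ and $Q$ have densities $g\circ v_\theta$ and $g'\circ v_{\theta'}$. Put $D=D(P,Q)$ and $\varepsilon=\|g\circ v_\theta-g\circ v_{\theta'}\|_{L_1}$.

(i) If $g$ is nonincreasing, then $\varepsilon\le C\gamma\sqrt d\,D$.

(ii) For any fixed $g$ and $d$, $\varepsilon\to0$ as $D\to0$, uniformly in $Q$. If $\int(1+t)\,|dg|(t)<\infty$, then $\varepsilon\le C_{g,d}D$.

**Proof of Lemma 6 :** We may assume (6) and $D\le1/12$. Let $B_t=\{v_\theta\le t\}$ and $B_t'=\{v_{\theta'}\le t\}$. Both sets have volume $t$.

*The shape.* A star body of volume $t$ with radial function $\rho$ has density of direction $\rho^d/(td)$ with respect to surface measure. Hence $\mathrm{vol}\{B_t\triangle(B_t'-\nu)\}/t$ is the $L_1$ distance between the laws of the directions of $Z$ and $TOZ'$. It is at most the $L_1$ distance between the laws of these two vectors, which we bound in three steps.

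First, the score for the exponent is a sum of $d$ independent centered terms of bounded variance. So the distance between $Z$ and $Z'$ is at most $C\sqrt d\,|p-q|$.

For any matrix $M$, differentiating the density of $e^{tM}Z'$ in $t$ shows that the distance between $Z'$ and $e^MZ'$ is at most
$$E\Big|\sum_{i,j}M_{ij}\zeta_q(Z_i')Z_j'-\mathrm{tr}M\Big| .$$
This is valid for every $q>0$, since $\varphi_q$ is weakly differentiable and $(1+|x|)|\nabla\varphi_q|$ is integrable. The diagonal part is $\sum_iM_{ii}(q|Z_i'|^q-1)$, a sum of independent centered terms. Together with (3), this bounds the expectation by $C\gamma\|M\|_F$. If $M$ is skew-symmetric, we may replace $\zeta_q(z)$ by $\zeta_q(z)-2z$. The mean value theorem in $q$ then improves the bound to $C\gamma|q-2|\,\|M\|_F$.

Second, take $\Pi$ from Lemma 5. If $\det(O\Pi)=-1$, then $\|O\Pi-I\|_F\ge2$, so changing the sign of one column at most doubles this norm. We may therefore write $O\Pi=e^K$, with $K$ skew-symmetric and $\|K\|_F\le\frac\pi2\|O\Pi-I\|_F$. Taking $M=K$ compares $Z'$ with $OZ'$.

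Third, taking $M=O^\top(\log T)O$ compares $OZ'$ with $TOZ'$. By Lemma 5, the three steps give
$$\mathrm{vol}\{B_t\triangle(B_t'-\nu)\}/t\le C\gamma\sqrt d\,D .$$

*The shift.* Let $B=\{\|x\|_p\le d^{1/p}\}$, fix a unit vector $u$, and put $\phi(s)=\mathrm{vol}\{B\triangle(B+su)\}/\mathrm{vol}B$. This function is continuous and subadditive, so $\sup_{s>0}\phi(s)/s=\lim_{s\downarrow0}\phi(s)/s$.

The density $\varphi_p$ is a mixture of uniform densities on its level sets $\rho B$, with $E\rho=(1+1/d)ES\le C$. Integrating over the levels gives
$$E\phi(s/\rho)=\int|\varphi_p(x)-\varphi_p(x-su)|\,dx\le s\,E\Big|\sum_iu_i\zeta_p(Z_i)\Big|\le C\gamma s .$$
Fatou's lemma and $E\rho^{-1}\ge c$ now yield $\phi(s)\le C\gamma s$ for all $s>0$.

Put $t_0=|\nu|^d\,\mathrm{vol}B$ and $\tau(t)=\min\{1,(t_0/t)^{1/d}\}$. We have shown that
$$\mathrm{vol}(B_t\triangle B_t')/t\le C\gamma\{\sqrt d\,D+\tau(t)\}. \tag{15}$$
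By Lemma 5, $E\tau(V)\le CD$ for $V\sim g$.

For (i), Khinchine's representation gives $V=V^*\xi$, with $\xi$ uniform on $(0,1)$ and independent of $V^*$. Equivalently, $g=E[\mathbf 1_{(0,V^*]}/V^*]$. Hence $\varepsilon\le E[\mathrm{vol}(B_{V^*}\triangle B'_{V^*})/V^*]$. Since $\tau(V^*)\le\tau(V)$, (15) proves (i).

For (ii), note that $\tau(1)E\min(1,V^{-1/d})\le E\tau(V)$ and $\tau(t)\le\tau(1)(1+t^{-1/d})$. So (15) gives $\mathrm{vol}(B_t\triangle B_t')\le C_{g,d}(1+t)D$. Integrating against $|dg|$ proves the second assertion. The first follows by approximating $g$ in $L_1$ by step functions. □

**Lemma 7 :** Consider two equally likely populations with densities $f_0$ and $f_\epsilon$, where $\epsilon\in\{-1,1\}^N$ is unknown, and $n$ observations from each. Let $s_1,\dots,s_N$ be orthogonal in $L_2(f_0)$, with norms at most $\tau$, and put $s_\epsilon=\sum_k\epsilon_ks_k$. Suppose that for all $\epsilon$,
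$$\int|s_\epsilon|f_0\ge\alpha,\qquad\|f_\epsilon-f_0-s_\epsilon f_0\|_{L_1}\le\rho,\qquad KL(f_\epsilon\|f_0)\le\kappa .$$
Then every classifier has regret at least $(\alpha-2\rho-\tau\sqrt{2n\kappa})/4$ for some $\epsilon$.

**Proof of Lemma 7 :** Let $\phi=1$ where the classifier chooses $f_\epsilon$, and $\phi=-1$ elsewhere. Put $\phi_k=\int\phi s_kf_0$. Four times the excess misclassification rate is
$$\|f_\epsilon-f_0\|_{L_1}-\int\phi\,(f_\epsilon-f_0)\ge\alpha-2\rho-\sum_k\epsilon_k\phi_k .$$
By Bessel's inequality, $\sum\phi_k^2\le\tau^2$. Let $\epsilon$ be uniform, put $m_k=E(\epsilon_k\mid\text{data})$, and write $I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality and the independence of the signs give
$$\sum_kEm_k^2\le2\sum_kI(\epsilon_k;\text{data})\le2I(\epsilon;\text{data})\le2n\kappa .$$
Thus $E\sum\epsilon_k\phi_k=E\sum m_k\phi_k\le\tau\sqrt{2n\kappa}$. □

**Proof of Theorem 2 :** For a rule that maximizes $\pi_j\tilde f_j(x)$, the integrand of the excess misclassification rate is at most $\sum_j\pi_j|\tilde f_j-f_j|$. Hence
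$$\mathrm{Reg}\le\sum_j\pi_jE\|\tilde f_j-f_j\|_{L_1}. \tag{16}$$
Since $g$ is nonincreasing, $\mathsf d_1$ maximizes $g\circ v_{\hat\theta_j}$. The upper bound follows from (13), (16) and Lemma 6(i).

For the lower bound, take $p=2$, $\mu=0$ and $g(t)=e^{-t}$. Let $M$ be symmetric, with zero diagonal and $M_{ij}=h\epsilon_{ij}$ for $i<j$, where $h=c_0\min(n^{-1/2},d^{-1})$ and $c_0\le1/2$. Then $\|M\|_F=h\sqrt{d(d-1)}\le c_0$. Let $f_0$ have $A=I$, and let $f_\epsilon$ have $A=e^{M/2}$, which has determinant one.

Under $f_0$, the volume variable $V$ is standard exponential and is independent of the uniform direction $u$. We have
$$\log(f_\epsilon/f_0)=-V(W-1),\qquad W=(u^\top e^Mu)^{d/2}.$$
Let $G$ be standard normal in $\mathbb R^d$. Using $x\le e^{x-1}$, then Jensen's inequality in $|G|^2$, and finally $\mathrm{tr}M=0$,
$$KL(f_0\|f_\epsilon)=EW-1\le Ee^{G^\top(e^M-I)G/2}-1=\det(2I-e^M)^{-1/2}-1\le C\|M\|_F^2 .$$
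A linear change of variables shows that $KL(f_\epsilon\|f_0)=KL(f_0\|f_{-\epsilon})$, so the same bound holds in that direction.

Put $s_{ij}=-hdVu_iu_j$. These functions are orthogonal, with norms at most $\sqrt2h$, and $s_\epsilon=-\frac d2Vu^\top Mu$. Comparing second and fourth moments gives $E|s_\epsilon|=\frac12E|G^\top MG|\ge c\|M\|_F$.

The two quantities
$$f_\epsilon/f_0-1-\log(f_\epsilon/f_0),\qquad V\big(W-1-\tfrac d2u^\top Mu\big)$$
are nonnegative, the second because $W-1\ge\log W\ge\frac d2u^\top Mu$. Both have mean $EW-1$ under $f_0$, and their difference is $f_\epsilon/f_0-1-s_\epsilon$. So Lemma 7 applies with $\rho,\kappa\le C\|M\|_F^2$. It gives regret at least
$$\|M\|_F\,(c-C\|M\|_F-Ch\sqrt n)\ge\|M\|_F\,(c-Cc_0).$$
A small $c_0$ completes the proof. □

**Lemma 8 :** If $\hat g$ is computed from $m$ independent observations with any density $g^*$ on $(0,\infty)$, then for all $k$ and $h\in\mathcal H_k$,
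$$E\|\hat g-g^*\|_{L_1}\le3\|h-g^*\|_{L_1}+C\sqrt{k/m}.$$
Moreover, $\inf_{h\in\mathcal H_k}\|h-g\|_{L_1}\le16L(g)/k$ for every generator $g$.

**Proof of Lemma 8 :** Unions of $i$ intervals have VC dimension $2i$. By (4) with $s=1$, $E\|G_m-g^*\|_{(i)}\le C_0\sqrt{i/m}$ for an absolute constant $C_0$. Set $c_*=C_0+1$. The bounded differences inequality gives $\Pr(\Delta(g^*)>t)\le\sum_ie^{-2i-2mt^2}$, so $E\Delta(g^*)\le m^{-1/2}$.

Up to finitely many points, $\{\hat g>h\}$ is a union of at most $k+\hat k$ intervals. By the choice of $\hat g$,
$$\tfrac12\|\hat g-h\|_{L_1}\le\Delta(\hat g)+\Delta(h)+2c_*\sqrt{(k+\hat k)/m}\le2\Delta(h)+4c_*\sqrt{k/m}+1/m .$$
Since $\Delta(h)\le\frac12\|h-g^*\|_{L_1}+\Delta(g^*)$, the first assertion follows.

For the second, assume $L(g)<\infty$. Put $w_j=2^j\bar g(2^j)$ for $j\in\mathbb Z$, and $W=\sum_j\sqrt{w_j}$. By monotonicity of $\bar g$, $W\le2\sqrt{L(g)}$. Divide $[2^j,2^{j+1})$ into $k_j=\lfloor k\sqrt{w_j}/W\rfloor$ equal intervals, and replace $g$ by its infimum on each. Replace it by zero if $k_j=0$. This uses at most $k$ intervals, and the $L_1$ error is at most
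$$\sum_jw_j/\max(k_j,1)\le2W^2/k\le8L(g)/k .$$
Normalizing at most doubles the error. If the step function is zero, the asserted bound is at least 2 and is trivial. □

**Proof of Theorem 3 :** Fix a population, drop its index, and condition on $\hat\theta$. Let $g^*$ be the density of $v_{\hat\theta}(X)$, and put $\varepsilon=\|g\circ v_{\hat\theta}-f\|_{L_1}$. Since $v_{\hat\theta}$ carries the density $g\circ v_{\hat\theta}$ to $g$, we have $\|g^*-g\|_{L_1}\le\varepsilon$. Also $\|\hat f-f\|_{L_1}\le\|\hat g-g\|_{L_1}+\varepsilon$. Lemma 8 gives
$$E\|\hat f-f\|_{L_1}\le5E\varepsilon+\inf_{k\ge1,\ h\in\mathcal H_k}\big\{3\|h-g\|_{L_1}+C\sqrt{k/n}\big\}. \tag{17}$$

(a) By (13), $\log\hat p=O_P(1)$ and $D(\hat P,P)\to0$ in probability. Since $\varepsilon\le2$, Lemma 6(ii) gives $E\varepsilon\to0$. The infimum in (17) tends to zero because step densities are dense among all densities. Now use (16).

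(b) By (13) and Lemma 6(i), $E\varepsilon\le C\gamma d/\sqrt n$. Monotonicity of $\bar g$ gives $4t\bar g(t)\le L$, and hence $1\le\int\bar g\le L/2$. By Lemma 8 with $k=\lceil L^{2/3}n^{1/3}\rceil$, the infimum in (17) is at most $C(L/n)^{1/3}$. Together with (16), this proves the first assertion.

If $g$ has bounded variation, then $\int(1+t)|dg|\le\bar g(0+)+\int\bar g<\infty$. Lemma 6(ii) gives $E\varepsilon=O(n^{-1/2})$, and the second assertion follows.

(c) The generator $e^{-t}$ has $L(g)=2\pi<9$. So the proof of Theorem 2 supplies the lower bound $c\min(1,d/\sqrt n)$.

For the other term we use a geometric partition, as Birgé (1987) did for decreasing densities. Give both populations the parameter $\theta=(2,I,0)$, and put
$$\lambda=L/9,\qquad N=\big\lceil\max\{\lambda,(2\lambda^2n)^{1/3}\}\big\rceil,\qquad h=\frac\lambda{2N}\le\frac12,\qquad\omega=\frac1{1+h+\lambda}.$$
Let $I_k=[(1+h)^{k-1},(1+h)^k)$ for $1\le k\le2N$. Let $g_0$ equal $\omega(1+h)$ on $(0,1)$, $\omega(1+h)^{1-k}$ on $I_k$, and zero elsewhere. Each $I_k$ has mass $\omega h$, so $g_0$ is a density. Define
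$$s_k=\tfrac h3(\mathbf 1_{I_{2k-1}}-\mathbf 1_{I_{2k}}),\qquad g_\epsilon=g_0\Big(1+\sum_{k\le N}\epsilon_ks_k\Big).$$
Each $g_\epsilon$ is a density. It is nonincreasing, because $(1+h)(1-h/3)\ge1+h/3$. Both $g_0$ and $g_\epsilon$ are at most $2\omega\min(1,1/t)$ and vanish beyond $e^\lambda$. Since $\lambda\ge1$, their values of $L(\cdot)$ are at most $2\omega(2+\lambda)^2\le9\lambda=L$.

After composition with $v_\theta$, Lemma 7 applies with $\alpha=h/9$, $\rho=0$, $\tau=h/(3\sqrt N)$ and $\kappa=h^2/9$, the last by the $\chi^2$ bound on the divergence. For some $\epsilon$, the regret is therefore at least
$$\frac h{36}\big(1-h\sqrt{2n/N}\big)\ge\frac h{72}\ge c\min\{1,(L/n)^{1/3}\}.$$
Taking the larger of the two lower bounds proves (c). □
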